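\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Lie}{Lie}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\dd{\mathrm{d}}

\title{\LARGE \bf A Short Proof of the Global Controllability Criterion for Codimension-One Affine Systems With Closed Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of both directions of the global controllability criterion of Ji, Zhang and Cheng, for affine systems on $\R^n$ whose control fields generate a codimension-1 foliation. Sufficiency needs no assumption on the leaves. For necessity we assume that the closure of each leaf contains a closed leaf, whereas the original proof uses that all leaves are closed. An example shows that necessity is false if the leaves are only nowhere dense, as in the original wording, or only embedded. The same proof yields a modified criterion that is exact for every codimension-1 foliation of $\R^n$.
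\end{abstract}

\section{Introduction}\label{S1}

Consider the affine control system
\begin{align}\label{sys}
	\dot{x}(t)=f|_{x(t)}+\sum_{i=1}^{m}u^i(t)g_i|_{x(t)},\quad x(t)\in\R^n,
\end{align}
where $f,g_1,\dots,g_m$ are smooth vector fields. The controls may be taken in any class between the piecewise constant and the integrable ones. Write $\A(p)$ for the set of states that can be reached from $p$ in nonnegative time. The system is globally controllable if $\A(p)=\R^n$ for every $p$.

When the Lie algebra $G:=\Lie\{g_i\}$ has constant rank $n-1$, the control fields move the state along the leaves of a foliation, and only the drift can move it across them. Hypersurface systems of this kind were studied by Hunt \cite{hu79,hu82}, and planar ones by Sun \cite{su07}. Bacciotti and Stefani \cite{bs83} related global controllability to the presence of locally controllable points in each member of a partition of the state space. A sufficient condition in terms of the shifts of $f$ along the leaves, condition (\ref{crit}) below, is given in \cite[Theorem 6.1]{che10}.

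The main theorem of Ji, Zhang and Cheng \cite[Section II]{jzc} asserts that in codimension $1$, under an assumption on the leaves, (\ref{crit}) is equivalent to global controllability. Its proof rests on two imported results. Sufficiency is quoted from \cite{che10}, and necessity is derived from Feighn's separation theorem for proper immersions \cite{fe88}.

In this article we prove the equivalence by two short lemmas, using neither result. The first constructs a step function that cannot decrease along trajectories. The second examines the closure of a reachable set in a single chart. Apart from basic facts on differential equations, the tools are the Poincar\'e lemma and the textbook theorems of Frobenius, Chow--Rashevskii and Krener.

The assumption on the leaves needs care. It is worded in \cite{jzc} as nowhere density, then identified with embeddedness, and finally used in the form that every leaf is closed. Theorem \ref{main} is proved under a weaker assumption than the last of these. We do not prove necessity under either of the first two, because it is then false (Proposition \ref{counter}). Those systems are instead decided by Corollary \ref{exact}, which covers every system of codimension $1$ on $\R^n$.

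Several of the ideas are borrowed. Viewing the boundary of a reachable set as a union of leaves, along which the drift points inward, is due to Hunt \cite{hu79,hu82}, and Corollary \ref{exact} is in the spirit of his criteria. Adjoining $\pm g_i$ to the system is the enlargement technique of Jurdjevic and Kupka \cite{jk81}, and the passage from dense to exact reachability is standard \cite[Chapter 8]{agr04}. Gluing local functions by the Poincar\'e lemma follows Lima's proof of the Jordan--Brouwer theorem \cite{li88}, here applied to step functions.

\section{The Criterion for Controllability: Codimension $1$}\label{S2}

Throughout this section we assume:
\begin{enumerate}
	\item[\bf (A1)] $\dim G|_x=n-1$ for all $x\in\R^n$.
\end{enumerate}
By Frobenius' theorem, $G$ is tangent to a foliation, whose leaf through $x$ is denoted by $\I_G(x)$. Since $\R^n$ is simply connected, $G$ has a smooth unit normal field $\nu$. Put
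$$
C(x):=\langle \nu|_x,f|_x\rangle .
$$
We say that $C$ \emph{changes sign} on a set if it takes both a positive and a negative value there.

A \emph{box} is a chart $(y,z)$ from an open set $U$ onto $(-1,1)^{n-1}\times(-1,1)$ such that $\nabla z$ is a positive multiple of $\nu$. Every point is the centre of arbitrarily small boxes. Each level set of $z$, called a \emph{plaque}, lies in a leaf. Whatever the control, a trajectory in $U$ satisfies
\begin{align}\label{z}
	\dot z=\|\nabla z\|\,C .
\end{align}
A leaf $L$ is called \emph{closed} if it is a closed embedded submanifold of $\R^n$. Each of its points is then the centre of a box in which $L=\{z=0\}$.

We use two classical facts \cite[Chapters 5 and 8]{agr04}.
\begin{enumerate}
	\item[\bf (F1)] (Chow--Rashevskii) Any two points of a leaf are joined by a concatenation of integral curves of the fields $\pm g_i$.
	\item[\bf (F2)] (Krener) If $\Lie\{f,g_1,\dots,g_m\}$ has rank $n$ at $x$, then the set reached from $x$ by piecewise constant controls has nonempty interior. This applies whenever $C(x)\neq0$.
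\end{enumerate}

Call a finite composition of local flows of vector fields tangent to $G$ a \emph{slide}. A slide is a diffeomorphism between open sets that keeps every point on its own leaf. Its differential preserves $G$, and so, by continuity in the flow times, it preserves the sign of $\langle\nu,\cdot\rangle$. By {\bf (F1)}, any point can be slid to any other point of its leaf.

\begin{lemma}\label{nec}
	If $C$ does not change sign on some closed leaf $L$, then (\ref{sys}) is not globally controllable.
\end{lemma}

\begin{proof}
	Replacing $\nu$ by $-\nu$ if necessary, let $C\geqslant0$ on $L$. Cover $\R^n$ by $U_0:=\R^n\setminus L$ and by boxes $U_j$, $j\geqslant1$, in which $L=\{z_j=0\}$. Let $\sigma_0:=0$ on $U_0$, and let $\sigma_j$ be the indicator function of $\{z_j\geqslant0\}$ on $U_j$. On overlaps $\sigma_j-\sigma_i$ is locally constant: off $L$ both terms are, and near $L$ they coincide.

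	Take a smooth partition of unity $\{\rho_j\}$ subordinate to the cover and put $s:=\sum_j\rho_j\sigma_j$. The function $s-\sigma_i=\sum_j\rho_j(\sigma_j-\sigma_i)$ is smooth on $U_i$, and the closed forms $\dd(s-\sigma_i)$ agree on overlaps. By the Poincar\'e lemma they are the restrictions of $\dd V$ for one smooth $V:\R^n\to\R$. Thus $\sigma:=s-V$ differs from each $\sigma_i$ by a locally constant function. In particular, $\sigma$ is not constant.

	In a box $U_j$ the right-hand side of (\ref{z}) is smooth, and nonnegative where $z_j=0$. Hence $\dot z_j\geqslant-K|z_j|$ on any compact arc of a trajectory in $U_j$, for some constant $K$. By Gronwall's inequality, $z_j$ cannot pass from zero to a negative value. So along every trajectory $\sigma$ is locally nondecreasing, and therefore nondecreasing. If $\sigma(q)<\sigma(p)$, then $q\notin\A(p)$.
\end{proof}

\begin{lemma}\label{suf}
	If $C$ vanishes identically on no leaf and changes sign on every closed leaf, then (\ref{sys}) is globally controllable.
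\end{lemma}

\begin{proof}
	We use only piecewise constant controls. Fix $p$ and let $R:=\overline{\A(p)}$. By continuous dependence, $R$ is forward invariant under $f$ and under $\varepsilon(f\pm\varepsilon^{-1}g_i)$ for $\varepsilon>0$. Letting $\varepsilon\to0$, it is forward invariant under $\pm g_i$. By {\bf (F1)}, $R$ is a union of leaves. Slides therefore preserve $R$ and its complement, so $\partial R$ is a union of leaves too.

	Suppose that $L$ is a leaf in $\partial R$. Pick $x\in L$ with $C(x)\ne0$, say $C(x)>0$, and a box centred at $x$ on which $C>0$. In this box $R=\{z\in T\}$, with $T$ closed in $(-1,1)$. If $a\in T$, following $f$ shows that $[a,a+\delta)\subset T$ for some $\delta>0$. As $T$ is closed, it follows that $[a,1)\subset T$. Since $x\in\partial R$, this forces $T=[0,1)$. Sliding $x$ along $L$, we find that every point of $L$ is the centre of a box in which
	\begin{align}\label{half}
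		R=\{z\geqslant0\}.
	\end{align}
	Since $f$ cannot lead out of $R$, we get $C\geqslant0$ on $L$.

	As $L$ was arbitrary, (\ref{half}) also shows that the closed set $\partial R$ is a single plaque near each of its points. It is thus a closed embedded hypersurface whose components are leaves. So $L$ is a closed leaf on which $C$ does not change sign, contrary to the hypothesis. Hence $\partial R=\varnothing$, and $\A(p)$ is dense.

	In particular $\A(p)$ meets the open set $\{C\neq0\}$, so it has nonempty interior by {\bf (F2)}. The hypothesis is unchanged when $f$ is replaced by $-f$, so the set of states from which a given $q$ can be reached is also dense. This set meets $\A(p)$, whence $q\in\A(p)$.
\end{proof}

The criterion is expressed through the following notion.

\begin{definition}[\cite{che10,jzc}]
	The \emph{$G$-shift} $G_*f(x)$ is the set of vectors $\Phi_*(f|_{x'})$, where $x'\in\I_G(x)$ and $\Phi$ is a slide with $\Phi(x')=x$.
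\end{definition}

For its necessity we assume:
\begin{enumerate}
	\item[\bf (A2*)] The closure of every leaf contains a closed leaf.
\end{enumerate}
This holds in particular when all leaves are closed.

\begin{theorem}\label{main}
	Let (\ref{sys}) satisfy {\bf (A1)}. If
	\begin{align}\label{crit}
		0\in\Int\Con\{G_*f(x),G|_x\}\quad\text{for all }x\in\R^n,
	\end{align}
	where $\Con$ denotes the convex hull, then the system is globally controllable. Under {\bf (A2*)} the converse holds as well.
\end{theorem}

\begin{proof}
	The inclusion in (\ref{crit}) holds at $x$ exactly when $G_*f(x)$ has a vector strictly on each side of the hyperplane $G|_x$. Slides preserve sides and join all points of a leaf, so this says that $C$ changes sign on $\I_G(x)$. Sufficiency now follows from Lemma \ref{suf}. If $C$ does not change sign on some leaf, it does not change sign on its closure either. By {\bf (A2*)} that closure contains a closed leaf, and Lemma \ref{nec} applies.
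\end{proof}

The two lemmas also settle the case of arbitrary leaves.

\begin{corollary}\label{exact}
	Under {\bf (A1)} alone, (\ref{sys}) is globally controllable if and only if $C$ vanishes identically on no leaf and changes sign on every closed leaf.
\end{corollary}

\begin{proof}
	It remains to consider a leaf $L$ on which $C\equiv0$. By (\ref{z}) and Gronwall's inequality, a trajectory cannot leave a plaque of $L$ while it stays in the box. Cutting a trajectory into finitely many arcs, each inside a box, gives $\A(p)\subset L\neq\R^n$ for $p\in L$.
\end{proof}

\begin{remark}
	If $G$ is spanned pointwise by fields $\tilde g_1,\dots,\tilde g_{n-1}$, then $\det(f,\tilde g_1,\dots,\tilde g_{n-1})$ equals $C$ times a nowhere vanishing smooth function. It can then replace $C$ in all the statements above, which gives the determinant test of \cite{jzc} under {\bf (A1)} and {\bf (A2*)}.
\end{remark}

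\section{Limits of the Criterion: Nonclosed Leaves and Codimension $2$}\label{S3}

This section is not needed for the proofs above. It explains why Theorem \ref{main} is not stated with the assumption written in \cite{jzc}, which is:
\begin{enumerate}
	\item[\bf (A2)] Every leaf is nowhere dense.
\end{enumerate}
The proof in \cite{jzc} applies Feighn's theorem to the inclusion of a leaf. That requires the inclusion to be a proper map, that is, the leaf to be closed. We show that neither {\bf (A2)} nor embeddedness can take the place of this requirement.

Foliations of $\R^3$ without closed leaves are known from the work of Hector \cite{he76}. To obtain one with embedded leaves we give a direct construction, using the familiar device of interval diffeomorphisms with nested supports.

\begin{proposition}\label{counter}
	There is a globally controllable system (\ref{sys}) on $\R^3$, with $m=2$ and complete vector fields, which satisfies {\bf (A1)} and {\bf (A2)}, has only embedded leaves, and violates the inclusion in (\ref{crit}) at every point.
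\end{proposition}

\begin{proof}
	\emph{Step 1: a group acting on the line.} For $k\geqslant1$ let $v_k:\R\to\R$ be smooth, positive on $I_k:=(-k,k)$ and zero elsewhere. Let $\phi_k^t$ be the flow of $\dot z=v_k(z)$ and $\phi_k:=\phi_k^1$. Multiplying $v_k$ by a large constant, we arrange that $\phi_k(1-k)>k-1$. Then for $k\geqslant2$ the intervals $\phi_k^j(I_{k-1})$, $j\in\Z$, are pairwise disjoint. Let $\Gamma$ be the group generated by the $\phi_k$.

	We claim that every point of a $\Gamma$-orbit $O$ is isolated in $O$. Take the least $k$ for which $O$ meets $I_k$, choose $a\in O\cap I_k$, and set
	$$
	O_k:=\{\phi_k^j(a)\}_{j\in\Z},\quad O_l:=\bigcup_{j\in\Z}\phi_l^j(O_{l-1})\quad(l>k).
	$$
	Then $O_l\subset O\cap I_l$ and $O_{l+1}\cap I_l=O_l$. So the union of these sets meets $I_l$ in $O_l$ for $l\geqslant k$, and misses $I_l$ for $l<k$. Since $\phi_l$ is the identity outside $I_l$, the union is $\Gamma$-invariant and therefore equals $O$. Hence $O\cap I_k=O_k$ is a strictly monotone two-sided sequence. Thus $a$ is isolated in $O$, and so are all its images under $\Gamma$.

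	\emph{Step 2: the state space.} Use coordinates $(x_1,x_2,z)$, put $c_k:=(k,0)\in\R^2$, and consider the open set
	$$
	M:=\R^3\setminus\bigcup_{k\geqslant1}\big(\{c_k\}\times[-k,\infty)\big).
	$$
	Any smooth vector field becomes complete after multiplication by a suitable positive function. Let $f$ be such a multiple of $\partial_z$ on $M$. Every vertical line meets $M$ in an interval, which crosses the plane $z=-x_1-1$ exactly once. The flow of $f$ from this plane is therefore a diffeomorphism $\R^2\times\R\to M$, and it suffices to construct the system on $M$.

	\emph{Step 3: a foliation with embedded leaves.} Let $\beta:\R\to\R$ be smooth, equal to $0$ on $(-\infty,-\frac13]$ and to $1$ on $[\frac13,\infty)$. Define $\theta_k:\R^2\setminus\{c_k\}\to\R/\Z$ by
	$$
	\theta_k:=\beta\Big(\frac{x_1-k}{\tanh x_2}\Big)\bmod 1\quad\text{for }x_2>0,
	$$
	and by $\theta_k:=0$ for $x_2\leqslant0$. This map is smooth, vanishes for $|x_1-k|\geqslant\frac13$, and has degree $\pm1$ on small circles around $c_k$. The form
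	$$
	\omega:=\dd z-\sum_{k\geqslant1}v_k(z)\,\dd\theta_k
	$$
	is smooth on $M$, the $k$th term being taken as zero for $z<-k$.

	Where $|x_1-k|<\frac23$, only the $k$th term is present. There $\omega$ is a positive multiple of $\dd h$, with $h:=\phi_k^{-\theta}(z)$ and $\theta$ any local real lift of $\theta_k$ (for $z<-k$, read $h=z$). Where $x_1<\frac23$, take $h:=z$. So $\ker\omega$ defines a foliation transverse to $f$. Any two of these first integrals differ locally by composition with an element of $\Gamma$, so the orbit $\Gamma h$ is constant along each leaf. By Step 1, a leaf coincides near each of its points with one level set of $h$. It is thus embedded, and in particular nowhere dense.

	\emph{Step 4: no leaf is closed.} A smooth path in $P:=\R^2\setminus\{c_1,c_2,\dots\}$ lifts to a path in a leaf, from any initial height, by solving $\dot z=\sum_kv_k(z)\dot\theta_k$, whose right-hand side is bounded. A leaf $L$ is transverse to $\partial_z$, so it contains a point over $P$, and hence a point $(0,0,a)$.

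	Fix $k>|a|$. Take a loop that runs from the origin through $\{x_2<0\}$ to a small circle around $c_k$, goes round it once, and returns the same way. Only $\theta_k$ varies on this loop, so lifting its iterates shows that $(0,0,\phi_k^j(a))\in L$ for all $j\in\Z$. As $j\to\infty$ these points tend to $(0,0,k)\in M$. The limit is not in $L$, since otherwise $k$ would be a nonisolated point of $\Gamma a$.

	Finally, let $g_i$ be a complete positive multiple of $\partial_{x_i}-\omega(\partial_{x_i})\partial_z$, for $i=1,2$. Then $G|_x=\ker\omega|_x$ for all $x$. As $f$ is transverse to the leaves, $C$ has no zeros, and the inclusion in (\ref{crit}) fails everywhere. As no leaf is closed, the system is globally controllable by Lemma \ref{suf}.
\end{proof}

Necessity of (\ref{crit}) is also asserted for codimension $2$ in \cite[Section III]{jzc}. There it can fail even when all leaves are closed.

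\begin{example}\label{codim2}
	The system $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$ is globally controllable by Kalman's rank condition. Its leaves are the lines parallel to the $x_3$-axis. Slides leave the coordinates $x_1$ and $x_2$ unchanged, so every vector of $G_*f(x)$ has first component $x_2$. Every vector of $G|_x$ has first component $0$. All these vectors lie in one closed half-space bounded by a plane through the origin, and (\ref{crit}) fails.
\end{example}

\section{Conclusion}

For systems of codimension $1$ on $\R^n$, two elementary lemmas show that (\ref{crit}) is sufficient for global controllability, and that it is necessary when the closure of every leaf contains a closed leaf. For arbitrary leaves there are exactly two obstructions: a leaf to which the drift is everywhere tangent, and a closed leaf that the drift crosses in only one direction. A nonclosed leaf crossed in only one direction need not be an obstruction, even when it is embedded.

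\end{document}
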